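# On the Exponent of Covering Points with $k$ Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ non-negatively weighted points in the plane, how quickly can one find $k$ axes-parallel rectangles that cover the largest total weight? If the rectangles are selected from a list of $m$ rectangles of arbitrary sizes, it is shown that $n\,m^{k/2+o(k)}$ time suffices. For large $k$, this is about the square root of the cost of exhaustive search. If they are freely placed translates of a fixed number of templates, and $k$ is fixed, then $O(n^{k/2+o(k)})$ time suffices. Dasgupta, Janardan, and Sherwani obtained the exponent $2k-1$ for this problem.

For every even $k$, a lower bound of $k/2$ on the exponent is proved for both problems, even when the only shapes are one rectangle and its $90^\circ$ rotation. The bound is unconditional for dynamic programs that apply only max and $+$ to the weights. It holds for all combinatorial algorithms if the combinatorial clique conjecture is true.

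**Keywords:** exact algorithm, fine-grained complexity, maximum coverage, rectangle cover, set cover.

## 1 Introduction

Let $S$ be a set of $n$ points in the plane, each with a weight $w(p)\ge 0$. We study two ways of choosing $k$ closed, axes-parallel rectangles so that the points in their union have maximum total weight.

- In the *$k$-rectangle-selection* problem, the rectangles come from a given family $\mathcal F$ of $m\ge\max\{k,2\}$ rectangles.
- In the *$k$-rectangle-cover* problem, we are given $t$ rectangles, called *templates*, and may use any translates of them.

The second problem was considered by Dasgupta, Janardan, and Sherwani [DJS93]. For fixed $k$, they solved it in $O(t^kn^{2k-1}\log n)$ time. The cost of this algorithm led them to the greedy approximation, and they asked for fast exact algorithms for fixed $k$. Much is now known about approximation [BKL12, JLW+17, BCM26]. Our concern is exact solution.

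For general set systems, the exponent $k$ of exhaustive search is optimal under the Strong Exponential Time Hypothesis [PW10]. For squares, Marx and Pilipczuk [MP22] solve the selection problem in $m^{O(\sqrt k)}n^{O(1)}$ time, which gives $n^{O(\sqrt k)}$ for a single template. They also show that, under the Exponential Time Hypothesis, selection from rectangles of just two shapes needs an exponent linear in $k$. Chan, He, and Yu [CHY23] give subquadratic algorithms for covering all the points with three rectangles from a list.

The exponent $2k-1$ can be reduced to $k$ with known tools. Once the templates are chosen, the placements that cover a given point form a constant number of disjoint boxes in $\mathbb R^{2k}$. For $k\ge2$, Chan's algorithm for weighted depth [Cha13] then takes $O(n^k)$ time.

What is the right coefficient of $k$ in the exponent? We show that $1/2$ can be achieved for both problems. (Additions and comparisons of reals take unit time.)

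**Theorem 1**

*(a) The $k$-rectangle-selection problem can be solved in $O\big(n\,m^{k/2+O(k^{2/3})}\big)$ time, with absolute constants.*

*(b) For fixed $t$ and $k$, the $k$-rectangle-cover problem can be solved in $O\big(n^{k/2+c_tk^{1-1/(2t+3)}}\big)$ time, where $c_t$ depends only on $t$.* □

Because of the lower-order terms, these bounds are improvements only for large $k$. Part (b) does not follow from part (a), since each template has up to $n^2$ relevant translates.

Both algorithms are deterministic and *combinatorial*, in the usual informal sense that they avoid methods such as fast matrix multiplication. They also have a more precise property. A *$(\max,+)$-circuit* has the weights $w(p)$ and the constant $0$ as inputs, and each gate returns the maximum or the sum of two values. Once the geometry is fixed, each of our algorithms is such a circuit, and it computes the optimum for all non-negative weights.

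The *clique conjecture* says that, for every fixed $q\ge3$ and $\epsilon>0$, a $q$-clique in an $N$-vertex graph cannot be detected in $O(N^{\omega q/3-\epsilon})$ time, where $\omega$ is the exponent of matrix multiplication. Its *combinatorial* form rules out combinatorial algorithms with time $O(N^{q-\epsilon})$ (see [ABV18]).

**Theorem 2** *Fix an even $k\ge2$. Consider either problem, restricted to instances whose only shapes are one rectangle and its $90^\circ$ rotation, and with $m\le n$ in the selection problem.*

*(a) Suppose that unit-weight instances can be solved in $O(n^\gamma)$ time, where $\gamma\ge1$. Then, for every fixed $s$, a clique of size $ks/2$ can be detected in $O(N^{\gamma(s+1)})$ time. Thus the combinatorial clique conjecture implies $\gamma\ge k/2$ for combinatorial algorithms, and the clique conjecture implies $\gamma\ge\omega k/6$ for all algorithms.*

*(b) For every $\epsilon>0$, there are arbitrarily large instances for which any $(\max,+)$-circuit that computes the optimum for all non-negative weights has $\Omega(n^{k/2-\epsilon})$ gates.* □

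Thus, for $(\max,+)$-circuits, and conditionally for combinatorial algorithms, the optimal exponent is $(\frac12+o(1))k$. This is so for selection, and for covering with any fixed number $t\ge2$ of templates.

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorem 2. Section 5 treats minimum covers, and Section 6 lists open problems.

## 2 Proof of Theorem 1(a)

Let $\mathcal A$ be a family of $k$ rectangles. Draw some vertical and horizontal lines, none of which contains a point of $S$ or a side of a rectangle. The vertical lines divide the plane into *slabs*. A rectangle *spans* a slab if it meets both of its bounding lines.

Call a rectangle *flat* if it meets one of the vertical lines and none of the horizontal lines. Call it *upright* if it meets one of the horizontal lines and none of the vertical lines. No rectangle is both, and exchanging the axes exchanges the two types. We can therefore arrange that at most $k/2$ rectangles are flat. The next lemma shows that almost every other rectangle matters in at most two slabs.

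**Lemma 1** *Suppose that there are at most $b$ lines in each direction. Then there is a subfamily $\mathcal E\subseteq\mathcal A$, with $|\mathcal E|\le2b^2$, that has the following property. If a point of a slab $\sigma$ is covered by $\mathcal A$, then it is covered by a rectangle of $\mathcal A$ that is flat, belongs to $\mathcal E$, or has a vertical side in $\sigma$.*

**Proof** For each bounded slab $\sigma$ and each horizontal line $\lambda$, consider the rectangles that span $\sigma$ and meet $\lambda$. If there are any, put into $\mathcal E$ one with the highest top and one with the lowest bottom. Inside $\sigma$, these two cover all the others, because all of them meet $\lambda$.

Now let $p\in\sigma$ lie in a rectangle $A\in\mathcal A$ that has no vertical side in $\sigma$. Then $A$ spans $\sigma$. If $A$ is not flat, it meets some horizontal line $\lambda$, and so one of the rectangles chosen for $(\sigma,\lambda)$ covers $p$. □

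A rectangle whose vertical sides lie in different slabs must be remembered from one of these slabs to the other. If we visited the slabs from left to right, we might have to remember all such rectangles at once. A different order reduces this to about half.

**Lemma 2** *Consider a loopless multigraph with $e$ edges and degrees at most $\Delta$. Its vertices can be ordered so that at most $(e+3\Delta)/2$ edges leave any prefix of the order.*

**Proof** For a vertex set $U$, let $\mathrm{vol}(U)$ be its sum of degrees and let $\mathrm{cut}(U)$ be the number of edges leaving it. Call $U$ *light* if $\mathrm{vol}(U)\le e+\Delta$.

If $U$ is light and $\mathrm{cut}(U)>(e+\Delta)/2$, then some vertex of $U$ has more than half of its edges leaving $U$. Deleting this vertex from $U$ lowers $\mathrm{cut}(U)$.

The vertices can be partitioned into two light sets: add vertices to one set until its volume is at least $e$. Choose such a partition with the smallest cut. This cut is at most $(e+\Delta)/2$. Otherwise, we could lower it by moving a vertex from a side of volume at least $e$ to the other side, and both sides would remain light.

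Now empty each side separately, one vertex at a time. If the cut of the remaining set exceeds $(e+\Delta)/2$, delete a vertex that lowers it. Otherwise, delete any vertex. The cut never exceeds $(e+3\Delta)/2$.

List the first side in reverse order of deletion, followed by the second side in order of deletion. Each prefix is one of the remaining sets or the complement of one. □

**The algorithm**

Enlarge the rectangles of $\mathcal F$ by distinct infinitesimal amounts. They cover the same points as before, but no two sides are collinear and no side is collinear with a point of $S$. Take a *candidate line* immediately to the right of each of the $2m$ vertical sides. Let

$$b=\lceil k^{1/3}\rceil,\qquad \Delta=\lceil 2k/b\rceil,\qquad L=\frac k2+2b^2+\frac{5\Delta}2=\frac k2+O(k^{2/3}).$$

For each set of at most $b$ candidate lines, we solve a longest-path problem. A *state* consists of a set of finished slabs, a *bag* of at most $L$ rectangles of $\mathcal F$, and a counter between $0$ and $k$. Initially, both sets are empty and the counter is $0$. There are three kinds of moves:

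1. Insert a rectangle into the bag and increase the counter by one.
2. Drop a rectangle from the bag.
3. Finish an unfinished slab, and collect the weight of those of its points that are covered by the bag.

The graph of states is acyclic, so dynamic programming finds a path that collects the most weight. We repeat the whole procedure with the axes exchanged. We output the rectangles inserted along the best path found, adding arbitrary ones if there are fewer than $k$.

There are at most $(2m+1)^b$ sets of lines. Each has $O(2^bk\,m^L)$ states, and a state takes $n\,m^{O(1)}$ time. Since $k\le m$, the total is $O(n\,m^{k/2+O(k^{2/3})})$.

**Proof of correctness**

A path inserts at most $k$ rectangles and collects each point at most once. Thus its rectangles cover at least the weight collected. It remains to find a path that collects the weight covered by an optimal family $\mathcal A$.

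Draw the candidate line after every $\Delta$th vertical side of $\mathcal A$, and choose horizontal lines in the same way. There are at most $b$ lines in each direction, and each slab contains at most $\Delta$ vertical sides of $\mathcal A$. Let $f$ be the number of flat rectangles. Since both orientations are tried, we may assume that at least $f$ rectangles are upright.

Form a multigraph on the slabs. For each non-flat rectangle whose vertical sides lie in different slabs, join those two slabs by an edge. Such a rectangle is not upright either, so there are at most $k-2f$ edges. The degrees are at most $\Delta$. Order the slabs by Lemma 2.

The path begins by inserting the flat rectangles and the family $\mathcal E$ of Lemma 1, and it never drops them. It then finishes the slabs in the chosen order. Each remaining rectangle of $\mathcal A$ is inserted just before the first slab that contains one of its vertical sides, and is dropped just after the last such slab. By Lemma 1, every point covered by $\mathcal A$ is collected.

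The bag is largest when some slab $\sigma$ is being finished. At that moment, a rectangle in the bag is flat, belongs to $\mathcal E$, has a vertical side in $\sigma$, or corresponds to an edge leaving the prefix before $\sigma$. Hence the size of the bag is at most

$$f+2b^2+\Delta+\frac{(k-2f)+3\Delta}{2}=L.$$

The path is therefore legal, and Theorem 1(a) follows.

## 3 Proof of Theorem 1(b)

Call a translate *canonical* if its left side has the $x$-coordinate of a point of $S$ and its bottom side has the $y$-coordinate of a point of $S$. Sliding rectangles to the right and upwards shows that some optimal solution is canonical, as in [DJS93].

Specifying a rectangle now costs a factor of $n^2$, so we can afford to specify only the $y$-coordinate of a flat rectangle. The rectangle can then still slide horizontally, and its two ends move together. We deal with this by coloring the slabs so that almost every rectangle has both ends in one color, while each color receives few rectangles. This is possible because there are only $t$ widths.

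The proof of the next lemma adapts the smallest-ball argument for geometric separators [SW98]. Balls are replaced by unions of translates of an interval.

**Lemma 3** *Let $[x_i,x_i']$, $1\le i\le k$, be intervals with lengths in $\{\ell_1,\ldots,\ell_t\}$. Suppose that no difference $x_i-x_j$, $i\ne j$, is an integer combination of $\ell_1,\ldots,\ell_t$. For an integer $R\ge1$, let*

$$z=2R(6R)^t,\qquad g=3^t\lceil k/R\rceil. \tag{1}$$

*Then we can cut the real line at no more than $z$ points, color the pieces, and declare at most $g$ intervals exceptional, so that:*

*(i) each non-exceptional interval has both ends in pieces of the same color, called its home;*

*(ii) each color is the home of at most $g$ intervals.*

*The cuts can be chosen to avoid any given finite set.*

**Proof** Let $q=\lceil k/R\rceil$, and let

$$Q_j=\{n_1\ell_1+\cdots+n_t\ell_t : n_a\in\mathbb Z,\ |n_a|\le j\}.$$

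We work in rounds. Initially, all indices $i$ are *active*. We maintain the invariant that both ends of every active interval are uncolored.

Suppose that at least $q$ indices are active. The finite sets $x_i+Q_R$, for active $i$, are pairwise disjoint. Let $I$ be a shortest closed interval, possibly a single point, that meets at least $q$ of them. No translate of $I$ meets more than $q$ of these sets. If one did, we could discard the leftmost of their points that it contains and obtain a shorter interval that still meets $q$ sets.

Since $Q_R=-Q_R$, it follows that $I+Q_R$ contains $q$ active points $x_i$, and that no translate of $I+Q_R$ contains more. The set $Q_{3R}$ is a union of $3^t$ translates of $Q_R$. Hence $I+Q_{3R}$ contains at most $3^tq=g$ active points $x_i$.

Consider the $R$ disjoint shells

$$(I+Q_{j+1})\setminus(I+Q_{j-1}),\qquad j=R+1,R+3,\ldots,3R-1.$$

Choose $j$ so that its shell contains at most $g/R$ active points $x_i$. Let $\Omega=I+Q_j$, and give a new color to the uncolored part of $\Omega$. There are three cases for an active index $i$.

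- If $x_i\in I+Q_{j-1}$, then $x_i$ and $x_i'$ both lie in $\Omega$. Make the new color the home of the interval, and deactivate $i$.
- If $x_i$ lies in the shell, declare the interval exceptional, and deactivate $i$.
- If $x_i\notin I+Q_{j+1}$, then neither end lies in $\Omega$, and $i$ stays active.

The invariant is preserved, and the new color is the home of at most $g$ intervals. The set $\Omega$ is a union of at most $(6R)^t$ closed intervals. Before coloring, we may enlarge these slightly, capturing no further $x_i$ or $x_i'$, so that their endpoints avoid the given finite set.

Each round deactivates at least $q$ indices, so there are at most $R$ rounds. Together they make at most $z$ cuts and at most $g$ exceptional intervals. When fewer than $q$ indices remain active, give one last color to the rest of the line. □

**The algorithm**

Let $R=\lceil k^{1/(2t+3)}\rceil$, and define $z$ and $g$ by (1). A *plan* specifies at most $z$ vertical lines that avoid $S$, a coloring of their slabs, and a template for each of the $k$ rectangles. It also gives each rectangle one of three roles:

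- A *fixed* rectangle has a specified canonical position.
- A *sliding* rectangle has a specified canonical $y$-coordinate, a home color, and a set of *promised* slabs of other colors.
- A *local* rectangle has only a home color.

We require that at most $2z^2+g$ rectangles be fixed, that at most $k/2$ be sliding, and that each color be the home of at most $g$ rectangles.

The lines matter only through their positions among the points of $S$. Apart from these positions and the specified coordinates, the number of choices depends only on $k$ and $t$. Thus the number of plans is

$$O\big(n^{\,z+2(2z^2+g)+k/2}\big).$$

Given a plan, call a point *secured* if it lies in a fixed rectangle, or if it lies in both the $y$-range of a sliding rectangle and a slab promised by that rectangle. Every canonical position of a local rectangle is *admissible*. A canonical position of a sliding rectangle is admissible if it has the specified $y$-coordinate and its $x$-range contains the $x$-coordinates of all points of $S$ in its promised slabs. We discard the plan if some sliding rectangle has no admissible position.

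We now treat each color separately. We try all combinations of admissible positions for the rectangles whose home it is. We keep a combination that covers the greatest weight of unsecured points in the slabs of that color. This takes $O(n^{2g+1})$ time.

The *value* of the plan is the weight of the secured points plus the sum of these maxima. We repeat the procedure with the axes exchanged, and output the placement given by a plan of greatest value.

The exponent of $n$ in the running time is

$$\frac k2+z+4z^2+4g+1\ \le\ \frac k2+c_t\,k^{1-1/(2t+3)}.$$

**Proof of correctness**

Any choice of admissible positions, together with the fixed rectangles, covers all the secured points. Different colors have disjoint sets of points. Hence the placement found for a plan covers at least the value of that plan. We must show that some plan has value at least the optimum.

Let $\mathcal A=\{A_1,\ldots,A_k\}$ be a canonical optimal solution. For the analysis only, increase both dimensions of each template by a small $\eta>0$, and enclose each $A_i$ in a translate $A_i^+$ of its enlarged template. If $\eta$ is small enough, the $x$-ranges of $A_i$ and $A_i^+$ contain the $x$-coordinates of the same points of $S$, and likewise for $y$.

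Each coordinate of $A_i^+$ can be chosen from an interval of length $\eta$, while the hypothesis of Lemma 3 excludes only countably many values. We may therefore assume that the $x$-ranges and the $y$-ranges of the $A_i^+$ both satisfy that hypothesis.

Apply Lemma 3 on each axis. This gives at most $z$ lines in each direction, avoiding $S$ and the sides of the $A_i^+$. After exchanging the axes if necessary, at most $k/2$ of the $A_i^+$ are flat. Apply Lemma 1 to the $A_i^+$ to obtain $\mathcal E$, with $|\mathcal E|\le2z^2$.

Our plan uses these vertical lines, together with the colors and homes obtained on the $x$-axis. Rectangle $i$ is fixed at $A_i$ if $A_i^+\in\mathcal E$ or if its $x$-range is exceptional. Otherwise, if $A_i^+$ is flat, rectangle $i$ is sliding. It then has the $y$-coordinate of $A_i$, and it promises all slabs of other colors that $A_i^+$ spans. The remaining rectangles are local. This plan meets our requirements, and the position $A_i$ is admissible for each non-fixed rectangle $i$.

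Let $p\in S$ be an unsecured point covered by $\mathcal A$, and let $\sigma$ be its slab. By Lemma 1, $p$ lies in some $A_i^+$ that is flat, belongs to $\mathcal E$, or has a vertical side in $\sigma$. Then $p\in A_i$. Since $p$ is unsecured, rectangle $i$ is not fixed, and so $A_i^+\notin\mathcal E$.

Suppose that the home of rectangle $i$ is not the color of $\sigma$. Then $A_i^+$ has no vertical side in $\sigma$, so it is flat and spans $\sigma$. But then rectangle $i$ promises $\sigma$ and secures $p$, a contradiction.

Thus every unsecured point covered by $\mathcal A$ lies in some $A_i$ whose home is the color of that point's slab. For each color, the algorithm tries the positions $A_i$. The value of the plan is therefore at least the weight covered by $\mathcal A$, which proves Theorem 1(b).

## 4 Proof of Theorem 2

Let $h=k/2$, and let $D\ge2$ be an integer. An *assignment* gives values in $\{0,\ldots,D-1\}$ to variables $\xi_1,\ldots,\xi_h$ and $\zeta_1,\ldots,\zeta_h$. A *box* is a condition of the form

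$$\xi_i\in[u,u')\ \text{ and }\ \zeta_j\in[v,v'),$$

with integers $0\le u<u'\le D$ and $0\le v<v'\le D$. An assignment that satisfies this condition *hits* the box. We first show that $k$ rectangles can count hits.

**Lemma 4** *Given a list of $\beta$ boxes, we can construct in $O(\beta+D)$ time a set of $n=\Theta(\beta+D)$ unit-weight points and two templates that are $90^\circ$ rotations of each other. Each assignment corresponds to a placement of $k$ translates, and:*

*(i) every optimal solution covers the same points as one of these placements;*

*(ii) each listed box has eight points of its own, of which a placement misses four if its assignment hits the box and three otherwise, and no other point is missed;*

*(iii) the placements use $kD\le n$ different rectangles in all.*

**Proof** Let $c_i=3Di$ and $\Lambda=c_{k+1}+1$. We first use a multiset of integer points. In place of rectangles we use *blocks*, consisting of $D$ consecutive columns and $\Lambda$ consecutive rows of the integer grid, or the reverse.

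For $1\le i\le h$, create two pairs of *anchors*:

$$\{(c_i,-c_i),\ (c_i,c_{k+1-i})\}\qquad\text{and}\qquad\{(-c_i,c_i),\ (c_{k+1-i},c_i)\}.$$

Give each anchor multiplicity $4\beta+D$. Anchors from different pairs differ by at least $3D$ in both coordinates, so no block contains two such anchors. Hence $k$ blocks cover all $2k$ anchors if and only if each pair is covered by a block of its own.

The block $V_i$ that covers the $i$th vertical pair occupies rows $-c_i,\ldots,c_{k+1-i}$. Its columns are

$$c_i+\xi_i-D+1,\ \ldots,\ c_i+\xi_i$$

for some $\xi_i\in\{0,\ldots,D-1\}$. Symmetrically, the block $H_j$ that covers the $j$th horizontal pair is described by $\zeta_j$. These are the placements, and (iii) holds.

For $0\le u\le D$, the block $V_i$ misses column $c_i+u$ exactly when $\xi_i<u$. It misses column $c_i-D+u$ exactly when $\xi_i\ge u$. The same holds for $H_j$ and the rows near $c_j$. No other block of the placement reaches the square $[c_i-D,c_i+D]\times[c_j-D,c_j+D]$. Thus, given one such inequality for $\xi_i$ and one for $\zeta_j$, there is a point that is missed exactly when both hold. Either inequality may be the vacuous one, "$\ge0$".

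For each box, create four points by combining one of $\xi_i\ge u$, $\xi_i<u'$ with one of $\zeta_j\ge v$, $\zeta_j<v'$. Create four more for the single conditions $\xi_i<u$, $\xi_i\ge u'$, $\zeta_j<v$, and $\zeta_j\ge v'$. Let $\chi$ and $\psi$ be the indicators of $\xi_i\in[u,u')$ and $\zeta_j\in[v,v')$. The number of these eight points that are missed is

$$(1+\chi)(1+\psi)+(1-\chi)+(1-\psi)=3+\chi\psi.$$

This proves (ii). A placement misses at most $4\beta$ points, which is less than the multiplicity of an anchor. This proves (i).

Finally, make the points distinct by moving each less than $1/10$ in each coordinate. Use the $(D-\frac12)\times(\Lambda-\frac12)$ template and its rotation. The points in any translate all come from a single block, and each block has a translate that covers exactly its points. So (i)–(iii) are preserved. □

By (iii), the construction also gives an instance of the selection problem with $m\le n$. What follows applies to both problems.

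We next pack several vertices of a graph into each variable. Encodings by digit prefixes were used for Klee's measure problem by Künnemann [Kün22] and by Gorbachev and Künnemann [GK23], following Chan's reduction from clique detection [Cha10]. Here we write the digits in opposite orders on the two axes.

Let $D=N^s$. In base $N$, with the most significant digit first, write

$$\xi_i=a_{i,1}\,a_{i,2}\cdots a_{i,s},\qquad \zeta_j=b_{j,s}\,b_{j,s-1}\cdots b_{j,1}.$$

Call each of the $hs$ pairs $(i,\mu)$ a *position*. A *test* is an ordered pair of positions $((i,\mu),(j,\nu))$ with $\mu\le\nu$. It is *diagonal* if the two positions are equal. Any two positions form a test in at least one order.

The *cells* of this test are the boxes obtained by fixing the first $\mu$ digits of $\xi_i$ and the first $s+1-\nu$ digits of $\zeta_j$. Since $\mu\le\nu$, there are at most $N^{s+1}$ cells. Every assignment hits exactly one of them, and that cell determines $a_{i,\mu}$ and $b_{j,\nu}$.

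**Proof of part (a)**

Let $G$ be a simple graph on $\{0,\ldots,N-1\}$. For each diagonal test, list the cells in which $a_{i,\mu}\ne b_{i,\mu}$. For each other test, list the cells in which $a_{i,\mu}$ and $b_{j,\nu}$ are not adjacent in $G$. (Equal vertices are not adjacent.)

An assignment hits no listed box if and only if $a=b$ and the $hs$ vertices $a_{i,\mu}$ form a clique. By Lemma 4, $G$ has a clique of size $hs$ if and only if the optimum is $n-3\beta$. Since $n=O(N^{s+1})$, this can be decided in $O(N^{\gamma(s+1)})$ time.

The reduction is combinatorial. The two conjectures therefore give $\gamma(s+1)\ge hs$ and $\gamma(s+1)\ge\omega hs/3$, respectively, for all large $s$. Letting $s$ grow proves (a).

**Proof of part (b)**

We use the Sidon-set method for monotone circuits [GS12, Juk16], and include the argument for completeness.

List all cells of all tests. For each diagonal test, list a second copy of each cell in which $a_{i,\mu}\ne b_{i,\mu}$. Then $n=\Theta(N^{s+1})$, and for unit weights the optimal assignments are those with $a=b$. Let $\phi(a)\in\{0,1\}^n$ be the incidence vector of the points covered by such an assignment, and let $\Phi$ be the set of these vectors.

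By Lemma 4(ii), the indicator that a given cell is hit is an affine function of $\phi(a)$. Hence so is the indicator that $a$ has given values at two given positions. In particular, $\phi$ is injective and $|\Phi|=N^{hs}$. We claim that

$$\phi(a)+\phi(a')=\phi(d)+\phi(d')\quad\text{implies}\quad\{a,a'\}=\{d,d'\}. \tag{2}$$

Indeed, the equation implies that $\{a,a'\}$ and $\{d,d'\}$ agree as multisets when restricted to any two positions. If $a=a'$, the claim follows. Otherwise, take a position $\pi$ where $a$ and $a'$ differ, and name $d,d'$ so that $d_\pi=a_\pi$. Pairing $\pi$ with each other position gives $d=a$ and $d'=a'$.

Now consider a circuit that computes the optimum. Each node $\tau$ computes the maximum of $x\cdot w$ over a finite set of integer vectors $x$. At an input, this set has one member. At a max gate, it is the union of the sets of the two predecessors, and at a sum gate it is their sumset. Let $X_\tau$ consist of the members with the largest coordinate sum. At a sum gate, $X_\tau$ is the sumset of the corresponding sets of its predecessors. At a max gate, it is one of those two sets or their union.

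At the output, $X_\tau=\Phi$. To see this, note that for all $w$ near the all-ones vector, the circuit returns $\max_{x\in X_\tau}x\cdot w$ and the optimum is $\max_{x\in\Phi}x\cdot w$. Comparing directional derivatives shows that the two sets have the same convex hull. Since $\Phi\subseteq\{0,1\}^n$, the integer points of this hull are exactly the members of $\Phi$, and all of them are vertices.

Call a node *rich* if $|X_\tau|\ge2$. For a rich node, at most one vector $y$ satisfies $X_\tau+y\subseteq\Phi$. Otherwise, taking $x\ne x'$ in $X_\tau$ and two such vectors $y\neq y'$, the identity

$$(x+y)+(x'+y')=(x+y')+(x'+y)$$

would contradict (2).

Fix $x^*\in\Phi$. Starting at the output with $y=0$, walk backwards through rich nodes, maintaining $x^*\in X_\tau+y\subseteq\Phi$.

- At a sum gate, write $x^*-y$ as a sum of vectors from the two predecessors. At least one predecessor is rich. Move to it, and add the other summand to $y$.
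- At a max gate, choose a predecessor $\tau'$ with $x^*-y\in X_{\tau'}\subseteq X_\tau$. Move to $\tau'$ if it is rich, and stop otherwise.

Inputs are not rich, so the walk stops at some wire from $\tau'$ to $\tau$. This wire determines $x^*$, because $\tau$ determines $y$ and $X_{\tau'}=\{x^*-y\}$. The number of gates is therefore at least

$$|\Phi|/2=N^{hs}/2=\Omega\big(n^{hs/(s+1)}\big).$$

Taking $s\ge h/\epsilon$ proves (b).

## 5 The minimum-set-cover problem for rectangles

Suppose that each rectangle of $\mathcal F$ has a non-negative cost, and that we want the cheapest cover of all of $S$ by at most $k$ rectangles. We use the states of Section 2 with two changes. Each insertion is charged the cost of its rectangle, and a slab may be finished only if the bag covers all of its points.

Any path that finishes all the slabs yields a cover that costs no more than the path. Conversely, the path that Section 2 constructs from a cover $\mathcal A$ inserts each member of $\mathcal A$ once and finishes every slab. A shortest-path computation therefore finds the cheapest cover, if one exists, in $O(n\,m^{k/2+O(k^{2/3})})$ time.

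In particular, if the smallest cover has $q$ rectangles, trying $k=1,2,\ldots$ finds it in $O(n\,m^{q/2+O(q^{2/3})})$ time. Theorem 2 does not show that this bound is tight, since its optimal solutions leave points uncovered.

## 6 Conclusion

We have shown that maximum coverage by $k$ axes-parallel rectangles can be solved with exponent $(\frac12+o(1))k$, both for a given list of rectangles and for translates of a fixed number of templates. With at least two shapes, the coefficient $\frac12$ is optimal for $(\max,+)$-circuits and, under the combinatorial clique conjecture, for combinatorial algorithms.

We leave four questions. (i) Can the exponents in Theorem 1 be reduced to $k/2+O(1)$? (ii) Does the coefficient $\frac12$ hold for free placement when all $k$ rectangles may have different templates? For unrestricted $t$, applying Theorem 1(a) to the canonical translates gives only $(tn^2)^{k/2+O(k^{2/3})}$. (iii) For unit weights, can algebraic methods bring the coefficient below $\frac12$, towards $\omega/6$? (iv) Is the coefficient smaller when all the points must be covered?
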